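# Adjusting the Risk Parameter in Non-stationary Reinforcement Learning: Memory Lower Bounds, Optimal Dynamic Regret, and the Limits of Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning (RL) with entropic risk when the transitions, the deterministic rewards and the risk parameter all drift, with variation budgets $B_P$, $B_r$ and $B_\beta$. For learners that keep $K$ bits per state, action and step, we prove that the minimax dynamic regret over $M$ episodes with $S$ states is

$$\widetilde\Theta\Big((SB_P)^{1/3}M^{2/3}+\sqrt{SM\,(1+B_r+B_\beta/K^3)}\Big).$$

Here the horizon, the number of actions and the range of the risk parameter are fixed, $K$ lies between a polylogarithm and a constant fraction of $S$, and the budgets are at most $M/(SK)$. In a fixed environment, adjusting the risk parameter is therefore free exactly when $K$ is at least about $B_\beta^{1/3}$. If the parameter may change arbitrarily, sublinear regret requires as many bits as the transition model has entries. For a constant risk parameter, our algorithm improves the reward term of Ding, Jin and Lavaei (2023) from $B_r^{1/3}M^{2/3}$ to the optimal $\sqrt{B_rM}$.

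## 1 Introduction

An agent's attitude to risk can change along with its environment. A fund tightens its limits after a loss, and a treatment system meets patients with different tolerances for side effects.

Ding, Jin and Lavaei (2023) analyzed entropic-risk RL in drifting Markov decision processes (MDPs) with a fixed risk parameter $\beta$. Their model-based and model-free algorithms have regret of order $(B_P+B_r)^{1/3}M^{2/3}$. Both have a *separation* property: the restart period does not depend on $\beta$. That paper closes by asking about adjusting $\beta$ during learning. We determine how far separation extends to this case, and how far the rate can be improved for each kind of drift.

The answer depends on memory, since transition counts serve every $\beta$ while a table of Q-values serves one. Three difficulties arise. (1) The parameter is a single number, so a lower bound must expose many independent features of the model through a one-parameter family of objectives. (2) Interpolating between $K$ Q-tables on a fixed grid can have error of order $1/K$, whereas the optimal rate needs $K^{-3/2}$. (3) A learner with little memory must forget, and the resulting fluctuations of its value estimates disturb all earlier steps.

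Table 1 summarizes our contributions.

- We prove that risk drift costs $\Omega(\sqrt{SMB_\beta/K^3})$ for every learner with $K$ bits per triple. This holds in a fixed MDP and on every interval of risk parameters.
- We give a restart algorithm that matches this bound while also handling reward and transition drift optimally. It does not need to know $B_\beta$.
- We show that the three kinds of drift have different prices. Only transition drift forces the exponent $2/3$. In the range above, extra memory helps only against risk drift.

| Result | Dynamic regret | Bits | Risk parameter |
|---|---|---|---|
| Restart-RSMB (Ding et al.) | $S^{2/3}(B_P+B_r)^{1/3}M^{2/3}$ | $S^2$ | fixed |
| Restart-RSQ (Ding et al.) | $S^{1/3}(B_P+B_r)^{1/3}M^{2/3}$ | $S$ | fixed |
| Theorem 3.1 | $(SB_P)^{1/3}M^{2/3}+\sqrt{SM(1+B_r+B_\beta/K^3)}$ | $SK$ | drifting |
| Lower bound (Corollary 4.3) | the same | $SK$ | drifting |

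*Table 1. Logarithms and the dependence on the horizon, the actions and the risk range are omitted.*

### 1.1 Related work

**Non-stationary RL.** Restarts and the rate $B^{1/3}M^{2/3}$ under a variation budget go back to Besbes, Gur and Zeevi (2014). Mao et al. (2021) and Wei and Luo (2021) treat MDPs. Wei, Hong and Lu (2016) showed that low noise permits a square-root rate in bandits. Our reward term extends this to risk-sensitive MDPs with unknown random transitions and little memory.

**Risk-sensitive RL.** We use the exponential Bellman equation of Fei et al. (2021). Marthe et al. (2025) compute optimal policies for all $\beta$ in a known MDP. We know of no earlier regret analysis with a drifting entropic risk parameter.

**Memory and changing objectives.** Following Jin et al. (2018), *model-free* means using asymptotically less space than the model. Wu, Braverman and Yang (2021) handle adversarial preferences by storing the model. Richens et al. (2025) and Letcher et al. (2026) study when behavior or values for many goals determine the model. Our question is how regret depends jointly on memory and drift.

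**Borrowed techniques.** Estimating differences of value functions is due to Sidford et al. (2018) and Zhang, Zhou and Ji (2020). Dyadic schedules appear in Dwork et al. (2010) and, for value differences with a generative model, in arXiv:2612.20059. The approximation rates $K^{-2}$ for convex sets (Dudley 1974) and $K^{-3/2}$ for subspaces (Kashin 1977) are classical. Our sketch uses the matrices of DeVore (2007).

## 2 Problem formulation

### 2.1 Notations

There are $S$ states and $A$ actions. A *triple* $(h,s,a)$ consists of a step, a state and an action. We write $y_+=\max\{y,0\}$, and $Pf$ for the expectation of $f$ at the next state. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log(SAHMK)$. Let $\mathcal C$ be the class of convex, nondecreasing, 1-Lipschitz functions on $[0,1]$.

### 2.2 Episodic MDP and risk-sensitive objective

Episode $m\le M$ has $H$ steps, initial state $s_1$, kernels $P_h^m$ and deterministic rewards $r_h^m(s,a)\in[0,1]$. These are fixed in advance, and the learner sees only its own trajectories.

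Before the episode, the learner receives $\beta_m\in\mathcal I=[\beta_-,\beta_+]$, where $\beta_-<\beta_+$. It then selects a deterministic Markov policy $\pi^m$. The value of a policy is

$$V^{\pi,m}=\frac1{\beta_m}\log\mathbb E_{\pi,P^m}\exp\Big(\beta_m\sum_{h=1}^H r_h^m(s_h,a_h)\Big),$$

read as the expected return when $\beta_m=0$. Let $b$ be the length of the smallest interval containing $\mathcal I$ and $0$. A constant parameter $\beta\ne0$ is covered with $b=|\beta|$.

### 2.3 Exponential Bellman equation

Put $x=(\beta-\beta_-)/(\beta_+-\beta_-)$ and $b_+=\max\{\beta_+,0\}$. For a given MDP define

$$u_\beta(y)=\int_0^ye^{\beta t}dt,\qquad f_h^\pi(s;x)=\frac{\mathbb E_\pi[u_\beta(\sum_{i\ge h}r_i)\mid s_h=s]}{H(1+bH)\,e^{b_+(H-h+1)}},\qquad f_h^*=\max_\pi f_h^\pi .$$

Differentiating $u_\beta$, and using $u_\beta(y+z)=u_\beta(y)+e^{\beta y}u_\beta(z)$, gives four facts.

- **(E1)** The functions $f_h^\pi(s;\cdot)$ and $f_h^*(s;\cdot)$ lie in $\mathcal C$ and take values in $[0,1]$.
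- **(E2)** We have $f_h^\pi=\mathcal T_h(r_h,x,P_hf^\pi_{h+1})$, and likewise for $f^*$ with a maximum over actions. Here $\mathcal T_h(r,x,z)=u_\beta(r)/(H(1+bH)e^{b_+(H-h+1)})+e^{\beta r-b_+}z$ has slope in $(0,1]$ in $z$.
- **(E3)** Replacing $r$ by $r'$ increases $f_h^\pi$ by at most $\mathbb E_\pi\sum_{i\ge h}(r_i'-r_i)_+$.
- **(E4)** We have $V^*-V^\pi\le H(1+bH)e^{bH}(f_1^*-f_1^\pi)(s_1;x)$.

### 2.4 Variation budgets

The budgets are upper bounds on the following sums:

$$\sum_{m,h}\max_{s,a}\|P_h^{m+1}(\cdot|s,a)-P_h^m(\cdot|s,a)\|_1\le B_P,\qquad \sum_{m,h}\|r_h^{m+1}-r_h^m\|_\infty\le B_r,\qquad \sum_m|x_{m+1}-x_m|\le B_\beta .$$

### 2.5 Performance metrics

We bound the expectation of $\operatorname{D-Regret}(M)=\sum_m(\max_\pi V^{\pi,m}-V^{\pi^m,m})$.

The *memory* of a learner is the number of bits it carries between episodes. The episode index, the budgets, a permanent random seed and all computation within an episode are free.

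## 3 Restart algorithm with limited memory

Let $K$ be a power of two. Set $L=\lceil2\log_2(2SAHMK)\rceil$, $N=2^L$ and $\mathcal X=\{0,1/N,\dots,1\}$. Let $\iota$ be a large constant times $L$.

Rounding the rewards and the $x_m$ to $\mathcal X$ changes each $f_1^\pi$ by at most $(H+1)/N$ and each budget by at most 1. We therefore assume that they lie in $\mathcal X$. Define

$$W=\min\Big\{M,\big\lceil(SA)^{1/3}(M/B_P)^{2/3}\big\rceil\Big\},\qquad E=\Big\lceil\sqrt{M/(SA(1+B_r))}\Big\rceil .$$

All memory is erased after each *epoch* of $W$ episodes. We describe one epoch.

### 3.1 Surrogate rewards and probing

The learner plans with a table $\tilde r$, initially equal to 1. On observing reward $r$ at $(h,s,a)$, it *raises* every step-$h$ entry by $(r-\tilde r_h(s,a))_+$ and caps the entries at 1. It then sets $\tilde r_h(s,a)=r$.

Every $E$-th episode is used to refresh stale entries. For $0\le k<L$, *explorer* $k$ plays the episodes congruent to $kE$ modulo $LE$. It is reset after each consecutive *window* of $2^k$ episodes of the epoch.

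An explorer is greedy for its own table $U$, which equals 1 at triples it has not visited. Write $U_h(s)=\max_aU_h(s,a)$ and $U_{H+1}=0$. At its $n$-th visit to a triple, with successor $s'$, it updates that triple's average $w$ and its entry:

$$w\leftarrow(1-\alpha_n)w+\alpha_nU_{h+1}(s'),\qquad U_h(s,a)\leftarrow\min\{1,(1+1/H)w+4H^2\iota/n\}.$$

Here $\alpha_n=(H+1)/(H+n)$, and $w$ is rounded up to $\mathcal X$. The weights follow Jin et al. (2018), and the $1/n$ bonus follows Ménard et al. (2021).

The remaining episodes are called *rounds* and are renumbered $m=1,2,\dots$. Let $R_m$ be the total of all raises made before round $m$.

### 3.2 Envelopes

An envelope stores an upper bound on a convex function, with higher accuracy near recent risk parameters.

Let $\Gamma_m=\sum_{i<m}|x_{i+1}-x_i|$. For $1\le j\le L$, a *$j$-run* is a maximal interval of rounds on which $\lfloor2^j\Gamma_m\rfloor$ is constant. The only $0$-run is the whole epoch. Runs are nested, and during a $j$-run the parameter stays within $2^{-j}$ of its first value $x^\circ$.

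An envelope receives a number $v_m\in\mathcal X$ in each round. For each $j$ and each center $y=x^\circ+2^{-j}l/K$, with integer $-K\le l\le2K$, it stores

$$\kappa_{j,y}=\min_i\big[v_i-R_i+2^{j-1}(x_i-y)^2\big].$$

The minimum is over the rounds so far in the current $j$-run. The envelope represents the function

$$F^m(x)=R_m+\max_{p\in\mathcal X}\min_{j,y}\big[\kappa_{j,y}+p(x-y)+2^{-j-1}p^2\big],\qquad F^0\equiv3. \tag{1}$$

We keep one envelope $F_h^m(s;\cdot)$ for each step and state.

### 3.3 Sketches

A sketch is attached to a triple and to a frozen table of functions $F(s';\cdot)\in\mathcal C$. It estimates the mean of $F(s';x_m)$ over the successors seen at that triple in the rounds since its creation.

For an interval $J=[y,y']$, put $\gamma_J=\frac12(F(y)+F(y'))-F(\frac{y+y'}2)\ge0$. Call the dyadic intervals of length $2^{-j}/K\ge2/N$ *scale $j$*. Successive midpoint refinement gives, for $x\in\mathcal X$,

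$$F(x)=\Pi F(x)-\sum_j\phi_j(x)\,\gamma_{J_j(x)}. \tag{2}$$

Here $\Pi$ interpolates linearly at the multiples of $1/K$, the interval $J_j(x)$ has scale $j$ and contains $x$, and $\phi_j(x)\in[0,1]$ is its hat function.

Choose a prime $q\in[L\sqrt K,2L\sqrt K]$. Label the intervals of each scale by distinct polynomials $g_J$ over $\mathbb F_q$ of degree less than $L$. Within that scale, define

$$\tilde\gamma_J=\frac1q\sum_{y\in\mathbb F_q}\ \sum_{J':\,g_{J'}(y)=g_J(y)}\gamma_{J'}.$$

The sketch keeps visit counts and running sums of:

1. the $K+1$ values that define $\Pi F$;
2. for each scale, the $q\times q$ array with entries $\sum_{J:\,g_J(y)=z}\gamma_J$;
3. for each scale $j$, the errors $\tilde\gamma_J-\gamma_J$ of the $O(K)$ intervals within $2^{-j}$ of the current $j$-run's first value. These sums are reset when a new $j$-run starts.

Item 2 gives the mean of every $\tilde\gamma_J$. Subtracting the mean in item 3, taken as zero if it has no terms, estimates the mean of $\gamma_J$. These estimates are substituted into (2).

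If $n_j$ counts earlier visits to the triple in the current $j$-run, the error allowance is

$$\eta=2K^{-3/2}\sum_{j=0}^L2^{-j}\sqrt{\iota/(n_j+1)}.$$

### 3.4 Optimistic planning

Let $t^-$ be the integer $t$ with its lowest nonzero binary digit cleared. The *chain* of $m$ consists of the positive terms of $m,m^-,m^{--},\dots$. For a fixed step $h<H$, define

$$d^t=\max_{s,\,x\in\mathcal X}(F^t_{h+1}-F^{t^-}_{h+1})_+(s;x),\qquad X^t=F^{t^-}_{h+1}+d^t-F^t_{h+1},\qquad \bar X^t(s)=\max_{x\in\mathcal X}X^t(s;x).$$

Then $X^t\ge0$ on $\mathcal X$, and $F^m_{h+1}=3+\sum_t(d^t-X^t)$, summed over the chain of $m$.

Fix a triple and a chain element $t$. Let $s_1',\dots,s_n'$ be the successors seen there in rounds $t,\dots,m-1$. Two sketches created in round $t$, for $F_{h+1}^{t^-}$ and $F_{h+1}^t$, give an estimate $\hat\mu^t$ of $\frac1n\sum_iX^t(s_i';x_m)$. Set

$$y^t=\hat\mu^t-2\eta-\frac2n\Big(\iota\sum_i\bar X^t(s_i')^2\Big)^{1/2},\qquad z_h(s,a)=3+\sum_t(d^t-y^t). \tag{3}$$

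We take $y^t=0$ if $n=0$, and $z_H=0$.

> **Algorithm 1: Restarted risk-sensitive sketching.** Restart every $W$ episodes and give every $E$-th episode to its explorer. Update $\tilde r$ after every episode. In round $m$:
>
> 1. Receive $x_m$ and update the runs.
> 2. For $h=H,\dots,1$, compute $z_h$ by (3). Let $Q_h$ be $\mathcal T_h(\tilde r_h,x_m,z_h)$, clipped to $[0,1]$ and rounded up to $\mathcal X$. Feed $v_h^m(s)=\max_aQ_h(s,a)$ to the envelope of each state $s$.
> 3. Play the greedy policy. Add its successors to the sketches, and to the sums in (3), of all chain elements.
>
> Copies of envelopes, sketches and sums are retained only for the current chain.

This is possible because the chain of $m$, with $m$ removed, is contained in the chain of $m-1$.

### 3.5 Theoretical results and discussions

**Theorem 3.1.** *Algorithm 1 uses $O(SAHKL^5)$ bits, and*

$$\mathbb E\operatorname{D-Regret}(M)\le\widetilde O\Big((1+b)H^5e^{bH}\Big[(SAB_P)^{1/3}M^{2/3}+\sqrt{SAM(1+B_r+B_\beta/K^3)}\Big]\Big).$$

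*The parameters $\beta_m$ may depend on the history, provided that their budget holds almost surely.*

**Proposition 3.2.** *With $\widetilde O(S^2AH)$ bits, the same bound is attainable with the term $B_\beta/K^3$ deleted and an additional factor $\sqrt S$.*

Both are proved in Appendix A. The proposition is the standard model-based argument, included to show that the cost of risk drift comes from memory alone.

With constant $\beta$ and $K=1$, Theorem 3.1 is a model-free result in the setting of Ding et al. It improves their dependence on $B_r$ and $M$, at the price of a higher power of $H$ and a bound in expectation. The improvement uses their assumption of deterministic rewards. With noisy rewards, $B_r^{1/3}M^{2/3}$ is unavoidable (Besbes et al. 2014).

## 4 Lower bound

Assume $A\ge2$ and $H\ge4$, and let $K$ now be any positive integer. Each bound below holds for the expected regret of every learner, on some instance fixed in advance. The constant $c_{\mathcal I}>0$ depends only on $\mathcal I$.

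**Theorem 4.1.** *Suppose that the learner uses at most $SAHK$ bits, with $K\le S/2400$. Even with $B_P=B_r=0$, its regret is at least*

$$\frac{c_{\mathcal I}}{A^2}\min\Big\{\sqrt{\frac{SHMB_\beta}{K^3}},\ \frac M{K^2}\Big\}.$$

In particular, for $S\ge2400$ and unrestricted $\beta_m\in\mathcal I$, a learner with $S^2AH/4800$ bits has regret linear in $M$.

**Theorem 4.2.** *Let the risk parameter be constant.*

*(a) If the learner uses at most $SAHK$ bits, with $K\le S/(500A)$, its regret is at least $c_{\mathcal I}\min\{\sqrt{SHMB_r},\,M/\sqrt{AK}\}$.*

*(b) If $8\le S\le M$ and $B_P,B_r\le M/S$, then even with unlimited memory its regret is at least $c_{\mathcal I}\big(\sqrt{SM}+(SB_P)^{1/3}M^{2/3}+\sqrt{B_rM}\big)$.*

The proofs are in Appendix B. Running Algorithm 1 with parameter of order $K/L^5$ gives the matching upper bound.

**Corollary 4.3.** *Fix $A$, $H$ and $\mathcal I$. There is a constant $C'$ with the following property. If $M\ge S$, $C'\log^5(SM)\le K\le S/C'$, $B_P\le M/S$ and $B_r,B_\beta\le M/(SK)$, then the minimax expected regret with $SAHK$ bits is*

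$$\widetilde\Theta\Big((SB_P)^{1/3}M^{2/3}+\sqrt{SM(1+B_r+B_\beta/K^3)}\Big).$$

## 5 Risk control under a memory limit

**Origin of the cube.** In the hard instance, about $K$ successor states switch actions at different risk parameters. Second differences of their values are narrow tents, and each tent exposes one hidden bit of the transition model. A tent has height of order $1/K$ and involves successors of probability of order $1/K$. The part that must be relearned after a change thus has variance of order $K^{-3}$. The sketch leaves a residual of the same variance in every MDP.

**Risk drift and reward drift.** Both change the objective in a Lipschitz way. However, rewards can move in many independent directions, while the risk parameter traces one convex curve per state. This is why memory reduces the cost of $B_\beta$ and not that of $B_r$ in Corollary 4.3.

**Two meanings of separation.** A restart schedule can ignore the risk parameter, as ours does. A stronger requirement is that the stored information support whichever parameter is announced next. Theorem 4.1 shows that no model-free learner meets this requirement with sublinear regret.

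## 6 Conclusion and future work

We have determined how dynamic regret depends on memory and on three kinds of drift. Our bounds do not match in $A$, $H$ or the factor $e^{bH}$. The algorithm also needs $B_P$ and $B_r$. Removing that requirement within the same memory, and treating other families of risk measures, remain open here.

## References

- Besbes, Gur, Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
- DeVore (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity*.
- Ding, Jin, Lavaei (2023). Non-stationary risk-sensitive reinforcement learning: Near-optimal dynamic regret, adaptive detection, and separation design. *AAAI*; arXiv:2211.10815.
- Domingues, Ménard, Kaufmann, Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
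- Dwork, Naor, Pitassi, Rothblum (2010). Differential privacy under continual observation. *STOC*.
- Fei, Yang, Chen, Wang (2021). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*.
- Garivier, Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- Jin, Allen-Zhu, Bubeck, Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- Jin, Krishnamurthy, Simchowitz, Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Kashin (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*
- Letcher et al. (2026). Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173.
- Mao, Zhang, Zhu, Simchi-Levi, Başar (2021). Model-free non-stationary RL. arXiv:2010.03161.
- Marthe, Bounan, Garivier, Vernade (2025). Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423.
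- Ménard et al. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- *Optimal model-free sample complexity for time-homogeneous MDPs* (2026). arXiv:2612.20059.
- Richens, Abel, Bellot, Everitt (2025). General agents contain world models. *ICML*.
- Sidford, Wang, Wu, Ye (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.
- Wei, Hong, Lu (2016). Tracking the best expert in non-stationary stochastic environments. *NeurIPS*.
- Wei, Luo (2021). Non-stationary reinforcement learning without prior knowledge. *COLT*.
- Wu, Braverman, Yang (2021). Accommodating picky customers. *NeurIPS*.
- Zhang, Zhou, Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

## Appendix A: Proof of Theorem 3.1

### A.1 Preliminaries

Fix an epoch. Until Section A.5, $W$ denotes its length and $P$ its first kernel. Let $D_h$ be the variation of the step-$h$ kernel within it, and let $D=\sum_hD_h$. Any two of its step-$h$ kernels are within $D_h$ in $\ell_1$. Let $B$ be its reward variation and $\Gamma$ the variation of $x$ along its rounds.

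We apply Lemma C.1 to at most $N^C$ choices of function, triple, starting time, sample size and $\lambda$. Each function is determined before the samples to which it is applied. By the choice of $\iota$, all these inequalities hold outside an event of probability $M^{-2}$. We call the complement the *good event*.

### A.2 Reward estimation errors

In this subsection $m$ indexes all episodes of the epoch.

**Lemma A.1.** *(a) The raises total at most $B$.*

*(b) The sum of $(\tilde r_h^m-r_h^m)_+$ over all visits is at most $H\sqrt{SAW}+2SAB$.*

*(c) On the good event,*

$$\sum_m\max_\pi\mathbb E_{\pi,P^m}\sum_h(r_h^m-\tilde r_h^m)_+\le CH^3L^4SAEB+HLWD.$$

*Proof.* Fix $h$. Let $\rho(m)$ be the total raise at this step, and $B_h(m)$ its reward variation, through episode $m$. If a triple was last visited in episode $\tau<m$, its entry is

$$\tilde r_h^m=\min\{1,\ r_h^\tau+\rho(m-1)-\rho(\tau)\}. \tag{4}$$

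If it causes a positive raise in episode $m$, then

$$\rho(m)=\rho(\tau)+r_h^m-r_h^\tau\le\rho(\tau)+B_h(m)-B_h(\tau).$$

Induction gives $\rho(m)\le B_h(m)$, proving (a).

By (4), the excess at a repeated visit is at most the increase of $\rho+B_h$ since the previous visit. This telescopes for each triple. First visits contribute at most $H\min\{SA,W\}$, proving (b).

For (c), fix a complete window of explorer $k$ and any kernel of the epoch. Let $\omega_h(s)$ be the largest probability, under that kernel, of reaching from $(h,s)$ a triple that the explorer never visits in this window.

After $n$ visits to a triple, with targets $Y_i=U_{h+1}(s_i')$, we have $0\le w-\sum_i\alpha_n^iY_i\le n/N\le1/n$. The weights are those of Lemma C.2. Apply Lemma C.1(c) to $\alpha_n^iY_i$ with $\lambda=n/(2H^2)$. Writing $\mu_i$ for the conditional mean of $Y_i$, we get

$$\sum_i\alpha_n^i\mu_i\le(1+1/H)w+4H^2\iota/n.$$

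Unvisited triples have $U=1$. Backward induction therefore gives $U_h(s)\ge\omega_h(s)-\sum_{i\ge h}D_i$ throughout the window.

Let $\Sigma_h$ be the sum of $U_h(s_h)$, taken before updating, over the explorer's $n_0$ episodes. Lemma C.2 gives

$$\Sigma_h\le CH^2L^2SA+(1+1/H)^2\Sigma_{h+1}.$$

Thus $\Sigma_1\le CH^3L^2SA$. Since $n_0+1\ge2^k/(LE)$,

$$\omega_1(s_1)\le D+CH^3L^3SAE\,2^{-k}. \tag{5}$$

By (4), the shortfall $(r_h^m-\tilde r_h^m)_+$ is at most $\min\{1,B_h(m)-B_h(\tau)\}$. It is zero at triples not yet visited. If $2^{k+1}<m-\tau\le2^{k+2}$, the triple was missed in explorer $k$'s last complete window, so (5) bounds the probability of reaching such a triple.

Finally, $\sum_m[B_h(m)-B_h(m-a)]\le aB_h(W)$, with $B_h=0$ before the epoch. Use this with $a=2^{k+2}$ for each $k$, and with $a=2$ for the triples with $m-\tau\le2$. Summing over $h$ proves (c). ∎

### A.3 Envelope bounds

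From now on $m$ indexes rounds.

**Lemma A.2.** *Every envelope has the following properties.*

*(a) $F^m\in\mathcal C$, $0\le F^m\le3$, and $F^m(x_m)\le v_m+1/N$.*

*(b) If $f\in\mathcal C$ and $f(x_i)\le v_i+R_m-R_i+\xi$ for all $i\le m$, then $f\le F^m+\xi+1/N$.*

*(c) For each step and state, $\sum_t\bar X^t(s)^2\le CL^2(1+B+\Gamma/K^3)$, summed over all rounds $t$.*

*Proof.* Completing the square in (1) gives

$$F^m(x)=\max_{p\in\mathcal X}\min_{i\le m}\big[v_i+R_m-R_i+p(x-x_i)+e_i^m(p)\big]. \tag{6}$$

Here $e_i^m(p)$ is the minimum of $2^{j-1}(x_i+2^{-j}p-y)^2$ over the runs containing both $i$ and $m$, and over their centers. In each such run, some center is within $2^{-j}/K$ of $x_i+2^{-j}p$. Hence

$$0\le e_i^m(p)\le2^{-j}K^{-2}\quad\text{whenever $i$ and $m$ share a $j$-run.} \tag{7}$$

For (a), $F^m$ is a maximum of affine functions with slopes in $[0,1]$. Take $p=0$ for the lower bound, and $i=m$, $j=L$ for the upper bounds. For (b), take $p$ within $1/N$ of a subgradient of $f$ at $x$.

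For (c), we first prove an area inequality. For $F\in\mathcal C$ with values in $[0,3]$, define its Moreau envelope and potential by

$$\hat F(y)=\min_{x\in[0,1]}\big[F(x)+(x-y)^2/2\big],\qquad\Phi(F)=\int_{-4}^6\hat F(y)\,dy.$$

Suppose that $F'$ is another such function and $F'\le F+d$, with $0\le d\le3$. Let $\delta=\|F+d-F'\|_\infty\le6$ be attained at $x_0$, and let $p\in[0,1]$ be a subgradient of $F$ there. Then

$$\hat F(y)\ge F(x_0)+p(y-x_0)-p^2/2,\qquad \hat F'(y)\le F'(x_0)+(y-x_0)^2/2.$$

Also $\hat F'\le\hat F+d$. Therefore $\hat F+d-\hat F'\ge(\delta-(y-x_0-p)^2/2)_+$, and integration gives

$$\delta^{3/2}\le\Phi(F)-\Phi(F')+10d. \tag{8}$$

Next we bound the effect of forgetting. Let $j$ be the largest scale whose run contains both $m-1$ and $m$. Put $\epsilon_m=2^{-j}K^{-2}$ if $j<L$, and $\epsilon_m=0$ otherwise. For $i<m$, the error $e_i^m$ either equals $e_i^{m-1}$ or is at most $\epsilon_m$. There are at most $2^{j+1}\Gamma$ boundaries between $(j+1)$-runs, so $\sum_m\epsilon_m\le2L\Gamma/K^2$.

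Let $G^m$ be (6) without its error terms. Then $G^m\le F^m\le G^m+K^{-2}$. For $1\le m<m'$ we have $G^{m'}\le G^m+d'$ and $F^{m'}\le F^m+d$, where

$$d'=\min\{3,R_{m'}-R_m\},\qquad d=\min\Big\{3,\ R_{m'}-R_m+\min\Big(K^{-2},\sum_{m<i\le m'}\epsilon_i\Big)\Big\}.$$

Write $\delta=\|F^m+d-F^{m'}\|_\infty$ and $\delta'=\|G^m+d'-G^{m'}\|_\infty$. Then $\delta\le\delta'+2K^{-2}$. Summing (8) over the consecutive pairs of any increasing sequence of rounds, and using Lemma A.1(a), gives

$$\sum\delta^{3/2}\le C(1+B+L\Gamma/K^2),\qquad\sum(\delta')^{3/2}\le C(1+B).$$

If $\delta\le4K^{-2}$, then $\delta^2\le(2/K)\delta^{3/2}$. Otherwise $\delta\le2\delta'$, so $\delta^2\le10(\delta')^{3/2}$. Thus $\sum\delta^2\le C(1+B+L\Gamma/K^3)$.

The number $d$ does not depend on the state. For the pair $(t^-,t)$ we therefore have $d^t\le d$ and $\bar X^t(s)\le\delta$. Among the $t$ with the same lowest nonzero digit, the intervals $(t^-,t]$ are disjoint. At most one starts at 0, and it contributes at most 9. Summing over the $L$ digits proves (c). ∎

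### A.4 Prediction errors

**Lemma A.3.** *On the good event, every sketch at step $h$ has error at most $\eta+4D_h$. The sum of $\eta$ over the triples visited at step $h$ is at most $C\sqrt{\iota SAW(1+\Gamma)/K^3}$.*

*Proof.* By convexity, $\gamma_J$ is at most the length of $J$ times the increase of the slope within $J$. The coefficients of scale $j$ thus total at most $2^{-j}/K$. Distinct labels agree at fewer than $L$ points, so

$$0\le\tilde\gamma_J-\gamma_J\le(L/q)\,2^{-j}/K\le2^{-j}K^{-3/2}.$$

The error at scale $j$ is the difference between two means of this quantity: one over all of the sketch's samples, and one over those in the current run. There are three cases.

- If the run began no later than the sketch, the means coincide.
- If it began later and $n_j=0$, the error is at most $2^{-j}K^{-3/2}$.
- Otherwise both means have at least $n_j$ terms. By Lemma C.1(a), each is within $2^{-j}K^{-3/2}(\sqrt{\iota/(2n_j)}+D_h)$ of the expectation under $P$.

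Summing over $j$ proves the first claim. There are at most $1+2^j\Gamma$ runs of scale $j$. By Cauchy–Schwarz, the sum of $(n_j+1)^{-1/2}$ over visits is at most $2\sqrt{SAW(1+2^j\Gamma)}$. Summing with weights $2^{-j}$ proves the second claim. ∎

**Lemma A.4.** *There are nonnegative quantities $\mathrm{err}_h^m(s,a)$ such that, on the good event,*

$$-14LD_h\le z_h-PF_{h+1}^m(\cdot;x_m)\le\mathrm{err}_h^m \tag{9}$$

*for all rounds and all triples with $h<H$. Moreover,*

$$\mathbb E\sum_m\mathrm{err}_h^m(s_h^m,a_h^m)\le\widetilde O\Big(\sqrt{SAW(1+B+\mathbb E\Gamma/K^3)}+WD_h\Big).$$

*Proof.* Fix a triple and a chain element $t$. Write $X=X^t(\cdot;x_m)\in[0,6]$, $\bar X=\bar X^t$ and $\Sigma=\sum_i\bar X(s_i')^2$. The union bound covers every $x\in\mathcal X$, so $x_m$ may depend on the samples.

Envelope values on $\mathcal X$ are multiples of $N^{-C}$. Hence $\Sigma$ is zero or lies in $[N^{-C},N^C]$. Lemma C.1(b), applied with $\lambda$ ranging over $O(L)$ powers of two, gives

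$$\frac1n\sum_iX(s_i')\le PX+6D_h+\frac2n\sqrt{\iota\Sigma}.$$

This is trivial when $\Sigma=0$. Lemma A.3 now gives $y^t\le PX+14D_h$, which also holds when $n=0$. Summing over the chain proves the left side of (9).

For the right side, couple each successor $s_i'$ with a draw $\tilde s_i\sim P$, so that they differ with conditional probability at most $D_h$. Given the history up to the planning stage of round $t$, the $\tilde s_i$ are independent with law $P$. We extend them by fresh draws if necessary. Let $\nu$ count the mismatches among the first $n$ samples.

Lemma C.1(c) gives $PX-\frac1n\sum_iX(\tilde s_i)\le\sqrt{2\iota P\bar X^2/n}$. Also, $\sqrt\Sigma\le(\sum_i\bar X(\tilde s_i)^2)^{1/2}+6\nu$. Consequently

$$PX-y^t\le C\big(\eta+D_h+\sqrt\iota\,(\zeta+\nu/n)\big),\qquad \zeta^2=\frac{P\bar X^2}{n+1}+\frac1{n^2}\sum_{i\le n}\bar X(\tilde s_i)^2.$$

When $n=0$, the terms divided by $n$ are omitted, and the inequality still holds. Define $\mathrm{err}_h^m$ as the sum of its right side over the chain.

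It remains to sum over visits. Each tuple $(t,s,a,n)$ occurs at most once, and there are at most $WL$ terms. For fixed $(t,s,a)$, we have $\mathbb E\sum_{n\le W}\zeta^2\le CL\,\mathbb EP\bar X^2$. Cauchy–Schwarz and Lemma A.2(c) therefore give

$$\mathbb E\sum\zeta\le CL^2\sqrt{SAW(1+B+\mathbb E\Gamma/K^3)}.$$

Each mismatch is used by at most $L$ chain elements, with total weight $\sum_n1/n\le CL$ in each. Thus $\mathbb E\sum\nu/n\le CL^2WD_h$. Lemma A.3 bounds the terms $\eta$. ∎

### A.5 Proof of Theorem 3.1

**Optimism.** Let $\tilde f_h^m$ be the optimal utility for kernel $P$ and rewards $\tilde r^m$. By (E3), $\tilde f_h^m\le\tilde f_h^i+R_m-R_i$ for $i\le m$. Put $\xi_h=\sum_{i\ge h}(14LD_i+1/N)$, and set $F_{H+1}^m=0$ and $\mathrm{err}_H^m=0$.

Work on the good event, and suppose that $F_{h+1}^m\ge\tilde f_{h+1}^m-\xi_{h+1}$ for every $m$. By (9) and (E2),

$$v_h^m(s)\ge\tilde f_h^m(s;x_m)-\xi_h+1/N.$$

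Lemma A.2(b) then gives $F_h^m\ge\tilde f_h^m-\xi_h$. Backward induction proves both statements at every step. By (E2), replacing $P$ by $P^m$ changes the optimal utility by at most $D$.

**Surrogate regret.** Let $f_h$ be the utility of the greedy policy for $(P^m,\tilde r^m,x_m)$. By (9), Lemma A.2(a) and (E2),

$$v_h^m-f_h\le e^{\beta_m\tilde r_h^m-b_+}P_h^m(v_{h+1}^m-f_{h+1})+\mathrm{err}_h^m+D_h+2/N.$$

The multiplier lies in $(0,1]$, and the added terms are nonnegative. Unroll this recursion and use optimism. The utility regret of round $m$ in the MDP $(P^m,\tilde r^m)$ is then at most

$$CLD+CH/N+\mathbb E_{\pi^m,P^m}\sum_h\mathrm{err}_h^m(s_h,a_h).$$

Lemma A.4 bounds the expected sum of these quantities.

**True regret.** By (E3), passing to the true rewards adds the shortfall along the optimal policy and the excess along the played policy. Lemma A.1(b) and (c) bound both. Over all epochs, probing costs at most $M/E$, and failure of the good events costs at most 1.

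Summing over the at most $2M/W$ epochs with Cauchy–Schwarz, the expected utility regret is

$$\widetilde O\Big(H\sqrt{SAM(M/W+B_r+B_\beta/K^3)}+HWB_P+H^3SAE(1+B_r)+M/E\Big).$$

We may assume $B_P\le M$ and $SA(1+B_r)\le M$, since otherwise the claimed bound exceeds $HM$. Substituting $W$ and $E$, and applying (E4), proves the regret bound.

**Memory.** Each triple has $O(L)$ sketches, each with $O(Lq^2)=O(KL^3)$ entries. Every stored number is a multiple of $N^{-C}/q$ and has size at most $N^C$, so it takes $O(L)$ bits. The envelopes, surrogates and explorers take less space. ∎

### A.6 Proof of Proposition 3.2

Keep transition counts from the rounds, and replace (3) by $z_h=\hat P_hv_{h+1}^m+C\sqrt{S\iota/(n+1)}$, where $n$ is the visit count. Lemma C.1(a), with $S\iota$ in place of $\iota$ and a union bound over sets of states, gives $\|\hat P_h-P_h\|_1\le C\sqrt{S\iota/(n+1)}+D_h$.

Thus (9) holds with $v_{h+1}^m$ in place of the envelope and $\mathrm{err}_h^m=2C\sqrt{S\iota/(n+1)}+D_h$. These errors sum to $\widetilde O(S\sqrt{AW}+WD_h)$. Section A.5 now applies without envelopes. ∎

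## Appendix B: Proofs of Theorems 4.1 and 4.2

### B.1 Preliminaries

Unless stated otherwise, rewards are paid only at step $H$. The *score* of a policy is $\mathbb Eu_\beta(\text{return})/u_\beta(1)$. On $[0,1]$ we have $u_\beta'\le\max\{1,e^\beta\}\le(1+|\beta|)u_\beta(1)$. Regret is therefore at least the loss in score divided by $1+b$.

As in Domingues et al. (2021), $s_1$ is a waiting state. Regardless of the actions, the process enters one of $\lfloor S/2\rfloor$ decision states at a step in $\{2,\dots,H-2\}$, both chosen uniformly. We call this pair the *context*. There are $n=(H-3)\lfloor S/2\rfloor\ge SH/9$ contexts. Spare actions copy an existing action, and spare states are unreachable.

The transitions at contexts depend on a vector $\sigma$ of $n_0$ independent uniform signs. Given a budget $B'$, divide time into segments of length $T=\lceil M/(1+\lfloor B'\rfloor)\rceil$. There are at most $B'$ boundaries. For an integer $k$ specified later, put

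$$\varepsilon=\tfrac18\min\{1,\sqrt{nk/T}\}\ \ge\ c\min\{1,\sqrt{SHkB'/M}\}. \tag{10}$$

Each segment has an independent random *query*, which determines its risk parameter or its rewards. It suffices to bound the regret averaged over $\sigma$ and the queries.

Fix a segment, and draw its transitions in advance. Let $\mathcal Z$ consist of:

- the learner's seed and its memory at the start of the segment;
- for each episode, the context and an independent successor for every distinct action there;
- the outcomes of all other transitions, which do not depend on $\sigma$.

The current query is independent of $(\sigma,\mathcal Z)$. Every policy in the segment is a function of $\mathcal Z$ and that query.

**Lemma B.1.** *Suppose that the memory has at most $n_0/(16\ln2)$ bits, or is independent of $\sigma$ given the seed. Suppose also that the successors drawn for one episode always have KL divergence at most $n_0/(16T)$ from their law at $\varepsilon=0$. Then $\bar\sigma=\mathbb E[\sigma\mid\mathcal Z]$ satisfies $\mathbb E\|\bar\sigma\|_2^2\le n_0/4$.*

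*Proof.* The samples carry at most $n_0/16$ nats about $\sigma$, and the memory adds at most $n_0/16$. By Pinsker's inequality and the independence of the signs,

$$\tfrac12\sum_i\mathbb E\bar\sigma_i^2\le\sum_iI(\sigma_i;\mathcal Z)\le I(\sigma;\mathcal Z)\le n_0/8.\qquad∎$$

### B.2 Proof of Theorem 4.1

**Prizes.** Add three absorbing states that pay $0$, $1/2$ and $1$ at step $H$. Their scores are $0$, $\theta$ and $1$, where $\theta=1/(1+e^{\beta/2})$. As $\beta$ ranges over $\mathcal I$, $\theta$ ranges over an interval $[\theta_-,\theta_+]\subset(0,1)$. Set

$$k=300K,\qquad G=\lfloor A/2\rfloor,\qquad\delta=\frac{\theta_+-\theta_-}{G(k+1)},\qquad\theta_{g,l}=\theta_-+(g(k+1)+l)\delta$$

for $0\le g<G$ and $0\le l\le k+1$.

For $0\le g\le G$, lottery $(l,g)$ gives prize $1/2$ with probability $g/G$, prize $1$ with probability $G^{-1}\sum_{g'=g}^{G-1}\theta_{g',l}$, and prize $0$ otherwise. Its score $\lambda_{l,g}$ satisfies

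$$\lambda_{l,g+1}(\theta)-\lambda_{l,g}(\theta)=(\theta-\theta_{g,l})/G. \tag{11}$$

**Choice states.** Add states $z_0,\dots,z_{k+1}$. They fit because $k+6\le S/2$. State $z_l$ waits until step $H-1$ and then offers the $G+1\le A$ lotteries $(l,g)$. Its optimal score is

$$\psi_l(\theta)=\frac1G\sum_{g<G}\max\{\theta,\theta_{g,l}\}.$$

For $1\le l\le k$, it follows that

$$\frac{\psi_{l-1}+\psi_{l+1}}2-\psi_l=\frac1{2G}\sum_{g<G}(\delta-|\theta-\theta_{g,l}|)_+. \tag{12}$$

**Hidden signs.** Use one sign $\sigma_{o,g,l}$ for each context $o$, each $g<G$ and each $1\le l\le k$. Extend the signs by zero to other values of $l$, and put

$$\nu_{o,g,l}=\tfrac12(\sigma_{o,g,l-1}+\sigma_{o,g,l+1})-\sigma_{o,g,l}.$$

Then $|\nu_{o,g,l}|\le2$ and $\sum_{l=0}^{k+1}\nu_{o,g,l}=0$.

The actions at context $o$ are the pairs $(g,e)$ with $g<G$ and $e=\pm1$. With probability $1/2$, such an action draws lottery $(0,g+1)$. Otherwise it moves to $z_l$ with conditional probability $(1+e\varepsilon\nu_{o,g,l})/(k+2)$. This MDP is the same in every episode.

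**Queries.** Take $B'=B_\beta$. A query is a uniform pair $(g^*,l^*)$ with $1\le l^*\le k$, and it sets $\theta=\theta_{g^*,l^*}$. Each change uses at most one unit of budget.

At this $\theta$, expression (12) equals $\delta/(2G)$ for $l=l^*$ and vanishes for every other $l$. Summing by parts, the score of action $(g,e)$ under optimal continuation is

$$\frac12\lambda_{0,g+1}(\theta)+\frac{\sum_l\psi_l(\theta)}{2(k+2)}+e\,\sigma_{o,g,l^*}\Delta,\qquad\Delta=\frac{\varepsilon\delta}{4G(k+2)}.$$

By (11), the first term is largest at $g=g^*$, with a margin of at least $\delta/(2G)\ge2\Delta$. Hence every action other than $(g^*,\sigma_{o,g^*,l^*})$ loses at least $2\Delta$.

**Information.** There are $n_0=nGk\ge300SAHK/27$ signs, so $SAHK\le n_0/(16\ln2)$. Bounding KL divergence by $\chi^2$, the $2G$ successors of one episode have divergence at most $4G\varepsilon^2\le n_0/(16T)$. Lemma B.1 applies, so the average of $\mathbb E|\bar\sigma_{o,g,l}|$ is at most $1/2$.

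The index $(o,g^*,l^*)$ over which a policy's loss is averaged is uniform and independent of $(\sigma,\mathcal Z)$. Each policy therefore has the wrong sign with probability at least $1/4$. The expected regret is at least

$$\frac{M\Delta}{2(1+b)}\ge\frac{c(\theta_+-\theta_-)}{1+b}\cdot\frac{M\varepsilon}{A^2K^2}.$$

Substituting (10) completes the proof. ∎

### B.3 Proof of Theorem 4.2

**Part (a).** We adapt the sign perturbations of Jin et al. (2020). Take $k=100AK$ and $B'=B_r$. Add absorbing states $z_l^e$ for $l\le k$ and $e=\pm1$. They fit because $2k+1\le S/2$.

At context $o$, action $a=\pm1$ leads to $z_l^e$ with probability $(1+ae\varepsilon\sigma_{o,l})/(2k)$. A query is a uniform vector $\chi\in\{\pm1\}^k$, under which $z_l^e$ pays $(1+e\chi_l)/2$. Each change uses at most one unit of reward budget. The score of action $a$ is

$$\frac12+\frac{a\varepsilon}{2k}\langle\sigma_o,\chi\rangle.$$

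Here $n_0=nk\ge100SAHK/9$, and the divergence per episode is at most $2\varepsilon^2$. Lemma B.1 applies.

Comparing second and fourth moments gives $\mathbb E|\langle\sigma_o,\chi\rangle|\ge\sqrt{k/3}$. The learner's action satisfies

$$\mathbb E[a\langle\sigma_o,\chi\rangle]\le\mathbb E|\langle\bar\sigma_o,\chi\rangle|\le(\mathbb E\|\bar\sigma_o\|_2^2)^{1/2},$$

whose average over contexts is at most $\sqrt k/2$. The regret is thus at least $cM\varepsilon/((1+b)\sqrt k)$, and (10) proves (a).

**Part (b).** It suffices to obtain each term separately.

For the first two, we follow Besbes et al. (2014). Use the preceding MDP with $k=1$, $\chi=1$ and decisions only at step 2, so that $n=\lfloor S/2\rfloor$. Keep $\varepsilon=\frac18\min\{1,\sqrt{n/T}\}$, and redraw $\sigma$ in every segment. Memory is now independent of the current signs, so the regret is at least $cM\varepsilon/(1+b)$ for any $T$.

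Taking $T=M$ gives the term $\sqrt{SM}$. For $B_P>0$, taking $T=\lceil n^{1/3}(M/B_P)^{2/3}\rceil$ uses transition variation at most $2\varepsilon M/T\le B_P$. It gives the term $(SB_P)^{1/3}M^{2/3}$.

For the last term we may assume $B_r\ge2$. We use a probing argument in the style of Garivier and Moulines (2011). Put $\ell=\lfloor\sqrt{M/B_r}\rfloor\ge2$, and form $\lfloor B_r/2\rfloor$ segments, each with $\ell$ slots of $\ell$ episodes. Only step 1 pays. One action always pays $1/2$. The others pay 1 during one uniformly chosen slot per segment, and 0 otherwise. The reward variation is at most $B_r$.

Condition on the seed and on the history before a segment. Consider the slots in which the learner would try one of the other actions if no slot were good. If the good slot is the $i$-th of these, the learner has already lost at least $(i-1)/2$. If it is none of them, the learner loses at least $\ell/2$. The expected loss per segment is therefore at least $(\ell-1)/4$, and the total is at least $c\sqrt{B_rM}$. ∎

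## Appendix C: Auxiliary lemmas

**Lemma C.1.** *Let $Y_1,\dots,Y_n$ be bounded, nonnegative and adapted, with conditional means $\mu_i$, and fix $\lambda>0$. Each of the following holds with probability at least $1-2e^{-\iota}$.*

*(a) If $Y_i\le a$ for all $i$, then $|\sum_i(Y_i-\mu_i)|\le a\sqrt{n\iota/2}$.*

*(b) $\sum_i(Y_i-\mu_i)\le\frac\lambda2\sum_iY_i^2+\iota/\lambda$.*

*(c) $\sum_i(\mu_i-Y_i)\le\frac\lambda2\sum_i\mathbb E[Y_i^2\mid\text{past}]+\iota/\lambda$.*

*Proof.* Part (a) is the Azuma–Hoeffding inequality. For $y\ge0$ we have $e^{y-y^2/2}\le1+y$ and $e^{-y}\le1-y+y^2/2$. Applied to $y=\lambda Y_i$, these give exponential supermartingales for (b) and (c), respectively. Markov's inequality finishes the proof. ∎

**Lemma C.2** (Jin et al. 2018, Section 4). *The weights $\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$ satisfy, for $1\le i\le n$,*

$$\sum_{i=1}^n\alpha_n^i=1,\qquad\alpha_n^i\le\frac{2H}n,\qquad\sum_{n=i}^\infty\alpha_n^i=1+\frac1H .$$
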